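# Source Selection for Treatment Effect Transfer with Unknown Treatment Labels: A Square-Root Law in the Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how accurately a source task can be selected for Individual Treatment Effect (ITE) transfer when its treatment labels may be an unknown permutation of the target's. We consider $m$ treatments, $2\le K\le 2^m$ known source models and $n$ target units. Outcomes are linear in a known $d$-dimensional representation, with Gaussian noise of variance $\sigma^2$. The loss is the squared ITE error of the selected source after its best relabeling. We prove a worst-case lower bound of order $\sigma^2\sqrt{m\log K}/n$ for every selection rule and every adaptive trial, even when one source is an exact relabeling of the target. For non-adaptive trials run in representative batches, we show that the optimal order is exactly $\sigma^2\min\{d,\log m\}\sqrt{m\log K}/n$, provided that $\log K\le m^{0.9}$ and the budget covers four batches per treatment. A polynomial-time rule attains this rate using a very unequal allocation. Such inequality is necessary: with equal group sizes, two sources already force a loss of order at least $\sigma^2m/(n\log^2m)$.

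## 1 Introduction

Trials with many treatments are expensive, so it is natural to reuse a model fitted in an earlier study. The treatment codes of two studies need not agree, however. A hospital may hold several models of drug response, one of which describes its new population well once the drugs are suitably renamed. It would like to identify that model from a small pilot trial.

Aloui et al. [2023] observed that task similarity in causal inference should be invariant under permutations of the treatment labels. Their Causal Inference Task Affinity (CITA) minimizes a Fisher information distance over all such permutations, and their framework transfers from the source with the best score. They point out that the factorial search becomes difficult when there are many treatments. They do not bound the amount of target data that selection needs.

We determine how far this selection step can be improved, by any affinity, in a linear model with Gaussian noise. With $m$ treatments, $d$ features and $n$ units, fitting the target from scratch by least squares has ITE error of order $\sigma^2dm/n$. A selection rule must allow for $m!$ relabelings, so one might expect its error to be linear in $m$ too. For a trial with equal groups this is true up to logarithms. For a well-designed trial, the dependence is $\sqrt m$.

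Our contributions, for $2\le K\le2^m$ sources, are as follows.

1. We prove a lower bound of order $\sigma^2\sqrt{m\log K}/n$ for all selection rules, including CITA, and all adaptive trials. For non-adaptive batch trials, we strengthen it by a factor $\min\{d,\log(2m/\log_2K)\}$.
2. We give a non-adaptive batch trial and a polynomial-time rule whose loss is at most a constant times the loss of the best source plus $\sigma^2\min\{d,\log m\}\sqrt{m\log K}/n$. The budget must cover four batches per treatment. The rate is optimal among batch trials when $\log K\le m^{0.9}$, and among all trials when $d$ is bounded.
3. We show that trials with equal groups miss this rate by a factor $m^{1/2-o(1)}$ when $K=2$.

## 2 Related Work

Le et al. [2022] combine a Fisher task affinity with bipartite matching of class labels, and Aloui et al. [2023] introduce label invariance for treatment effects. Recent lower bounds for multi-source transfer concern the cost of not knowing how relevant each source is [Hanneke and Xu, 2026; Chakraborty and Maity, 2026]. They do not address the cost of an unknown permutation of many treatments.

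The closest statistical work concerns Gaussian means known only up to order. Gao [2018] tests such hypotheses using symmetric polynomials. Rigollet and Weed [2019] estimate an unordered set of means, a problem related to Wasserstein deconvolution [Dedecker and Michel, 2013], and find errors that decay only logarithmically in the number of means. Han and Niles-Weed [2024] and Liang and Han [2025] compare permutation mixtures with product measures. In these Gaussian models, all coordinates have the same precision. Here the experimenter allocates the precision, and the gain over coordinatewise estimation becomes polynomial. Wang et al. [2022] study allocation for estimating functionals, such as the median, of a distribution of bandit arms. Their arms are independent draws from that distribution, whereas our rate depends on being able to measure every member of a finite set of treatments. We know of no earlier minimax rate for the problem studied here.

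Several of our tools are borrowed. The design is a form of multilevel Monte Carlo [Heinrich, 2001; Giles, 2008]. The seminorm in Section 5 follows the minimum distance idea of Yatracos [1985], and the tournament is that of Birgé [2006]. Lemma 5.1 is related to Rio's inequality, which witnesses the squared Wasserstein distance by one smooth function; see Bołbotowski and Bouchitté [2025] for its multivariate form. The lower bounds use Assouad's method, a reduction from noisy to exact queries in the spirit of Feige et al. [1994], and soft covering [Han and Verdú, 1993]. Proposition 4.5 adapts a standard moment-matching argument [Cai and Low, 2011; Gao, 2018] and is included for comparison.

## 3 Mathematical Background

Throughout, $c$ and $C$ denote positive universal constants, $|\cdot|$ is the Euclidean norm, and $\log$ is the natural logarithm. We assume $m\ge2$ and $2\le K\le2^m$, and write $D=\min\{d,\log m\}$.

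### 3.1 Causal Inference with a Shared Representation

Let $X$ be the covariates and $A\in\{1,\dots,m\}$ the treatment. A known representation $\Phi:\mathcal X\to\mathbb R^d$ has first coordinate $1$ and satisfies $\mathbb E[\Phi(X)\Phi(X)^\top]=I_d$ in the target population. A unit with covariates $x$ that receives treatment $a$ has outcome
$$Y=\langle\theta_a,\Phi(x)\rangle+\sigma\xi,$$
where $\xi\sim N(0,1)$ is drawn afresh for each unit. The target heads $\theta=(\theta_1,\dots,\theta_m)\in(\mathbb R^d)^m$ are unknown and unrestricted. The heads $\beta^1,\dots,\beta^K\in(\mathbb R^d)^m$ of the trained source models are known.

We average the expected Precision in Estimating Heterogeneous Effects (PEHE) over pairs of treatments. For a model with heads $\beta$, it equals
$$\varepsilon_{PEHE}(\beta)=\frac1{m(m-1)}\sum_{a\ne a'}\big|(\beta_a-\beta_{a'})-(\theta_a-\theta_{a'})\big|^2 .$$
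For $m=2$, this is the usual PEHE.

**Definition 3.1 (Label-invariant loss).** The loss of source $s$ is $\mathcal E(s)=\min_\pi\varepsilon_{PEHE}(\beta^s\circ\pi)$, where $\pi$ ranges over permutations of the treatments.

For $u,v\in(\mathbb R^d)^m$, let $\bar u$ be the average entry, let $u^\circ_a=u_a-\bar u$, and let
$$W(u,v)^2=\min_\pi\frac1m\sum_a|u_a-v_{\pi(a)}|^2 .$$
The function $W$ satisfies the triangle inequality. Expanding squares gives
$$\mathcal E(s)=\frac{2m}{m-1}W\big(\theta^\circ,(\beta^s)^\circ\big)^2=\frac{2m}{m-1}\Big(W(\theta,\beta^s)^2-|\bar\theta-\bar\beta^s|^2\Big).\tag{1}$$

### 3.2 Trial Designs

**Definition 3.2 (Adaptive design).** At most $n$ units are treated in sequence. The covariates and treatment of each unit may be chosen using the sources, earlier observations and independent randomness.

Ordinary randomized trials are a special case.

**Definition 3.3 (Batch design).** A *batch* consists of $k_0$ units whose covariates satisfy $k_0^{-1}\sum_i\Phi(x_i)\Phi(x_i)^\top=I_d$. A batch design gives each treatment a whole number of batches, using at most $n$ units in total. The allocation may be random and may depend on the sources, but it is fixed before any outcome is observed.

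For example, if $\Phi$ encodes $d$ equally likely strata, a batch contains one unit from each stratum. In a batch design, least squares on $k$ units of treatment $a$ gives a sufficient statistic with law $N(\theta_a,\sigma^2I_d/k)$.

A *selection rule* is any randomized function $\hat s\in\{1,\dots,K\}$ of the sources, the design and the data. Choosing the source with the best affinity is one such rule.

## 4 Theoretical Framework

All proofs are in the Appendix.

### 4.1 The Challenge of Label-Invariant Selection

The first bound limits every method, even when a perfect source is available.

**Theorem 4.1.** For every adaptive design and selection rule, there are sources and a target with $\min_s\mathcal E(s)=0$ such that, with probability at least $1/4$,
$$\mathcal E(\hat s)\ge c\,\frac{\sigma^2\sqrt{m\log K}}{n}.$$

For $K=2$, the hard sources use the same outcome levels and differ only in how many treatments take each level. The counts differ by about $\sqrt m$. Detecting this requires resolving a constant fraction of all treatments.

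In dimension $d$, the levels can be replaced by clouds of points that are farther apart but still difficult to distinguish.

**Theorem 4.2.** For every batch design and selection rule, there are sources and a target with $\min_s\mathcal E(s)=0$ such that, with probability at least $1/4$,
$$\mathcal E(\hat s)\ge c\,\min\Big\{d,\ \log\frac{2m}{\log_2K}\Big\}\,\frac{\sigma^2\sqrt{m\log K}}{n}.$$

### 4.2 Matching Learning Bounds

The upper bound does not require any source to be correct.

**Theorem 4.3.** Let $0<\delta<1$ and $t=\lceil\log(6K/\delta)\rceil$. Suppose that $t\le4m$ and $n\ge4mk_0$. Algorithm 1 uses a batch design and, for all sources and targets, satisfies with probability at least $1-\delta$
$$\mathcal E(\hat s)\le C\min_s\mathcal E(s)+C\,\frac{\sigma^2D\sqrt{mt}}{n}.$$
It uses polynomially many arithmetic operations in $n,m,d,K$ and does not need to know $\sigma$.

For $\delta=1/10$, the condition $t\le4m$ follows from $K\le2^m$. Fix a multiplier $C_0$ at least as large as the constant in Theorem 4.3. Define the *minimax selection error* of a class of designs as the infimum of those $e$ for which some design and rule guarantee $\mathcal E(\hat s)\le C_0\min_s\mathcal E(s)+e$ with probability at least $9/10$, for all sources and targets. The three theorems give the following.

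**Corollary 4.4 (Square-root law).** Suppose that $n\ge4mk_0$.

1. If $\log K\le m^{0.9}$, the minimax selection error of batch designs is, up to universal constants,
$$\frac{\sigma^2\min\{d,\log m\}\sqrt{m\log K}}{n}.$$
2. If $d$ is bounded, the minimax selection errors of batch designs and of adaptive designs are both of order $\sigma^2\sqrt{m\log K}/n$, for all $2\le K\le2^m$.
3. For every $d$, adaptive designs improve on batch designs by at most a factor $CD$.

### 4.3 Bounds for Balanced Trials

A better affinity alone cannot attain the square-root law. Some treatments must receive far more than an equal share of the units.

**Proposition 4.5.** Let $m\ge16$, $K=2$ and $\kappa\ge1$. Consider an adaptive design that never gives a treatment more than $\kappa n/m$ units. For every selection rule, there are sources and a target with $\min_s\mathcal E(s)=0$ such that, with probability at least $1/4$,
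$$\mathcal E(\hat s)\ge c\,\frac{\sigma^2m}{\kappa\,n\log^2m}.$$

## 5 Multilevel Source Selection

To compare two sources, we construct a function $F$ whose average over the treatments separates them. This average is label invariant, so no relabeling of the target has to be found. We estimate it from coarse measurements of all treatments, and correct the bias using precise measurements of a few.

### 5.1 The Comparison Function

Let $u$ and $v$ be two centered sources with $\Delta=W(u,v)>0$. Reorder $v$ so that the identity matching is optimal. By duality for the assignment problem, there are numbers $\varphi_1,\dots,\varphi_m$, computable in polynomial time, such that
$$\varphi_l-\varphi_i\le|u_i-v_l|^2-|u_l-v_l|^2\qquad\text{for all }i,l.\tag{2}$$
Let $S$ be the set of entries of $u$ and $v$. Define the seminorm
$$\|z\|=\max_{x,y\in S,\ x\ne y}\frac{|\langle z,x-y\rangle|}{|x-y|}.$$
Then $\|z\|\le|z|$, and $\|x-y\|=|x-y|$ for $x,y\in S$. Put
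$$F(z)=\min_i\big\{\varphi_i+2\|z-u_i\|^2\big\},\qquad\lambda(z)=\min_l\big\{\|z-u_l\|+\|z-v_l\|\big\}.$$
For $w\in(\mathbb R^d)^m$, write $\bar F(w)=m^{-1}\sum_aF(w_a)$.

**Lemma 5.1.** We have $\bar F(v)-\bar F(u)\ge\Delta^2$. Moreover, for all $z,z'\in\mathbb R^d$,
$$|F(z')-F(z)|\le10\lambda(z)\|z'-z\|+22\|z'-z\|^2.\tag{3}$$

### 5.2 The Design and the Selection Rule

Let $k$ be the largest multiple of $k_0$ not exceeding $n/(4m)$, so that $k\ge n/(8m)$. Set
$$q=m/t,\qquad J=\max\{0,\lfloor\log_8q\rfloor\},\qquad N_j=\lceil q8^{-j}\rceil .$$
A *measurement of order $j$* of a treatment is its least squares estimate from $4^jk$ fresh units.

**Algorithm 1: Multilevel Source Selection**

*Trial.*

1. Take a measurement of order $0$ of every treatment. Let $\zeta$ be their average.
2. Take a second measurement $Z_a$ of order $0$ of every treatment $a$.
3. For each $\ell\le t$, $1\le j\le J$ and $i\le N_j$, draw a treatment uniformly and independently. Take a measurement $Z_{\ell ji}$ of order $j$ of that treatment. Let $Z'_{\ell ji}$ be the estimate from the first quarter of the same batches.

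*Selection.*

4. For each pair of centered sources $u,v$ at positive distance, construct $F$ and compute
$$T=\frac1m\sum_aF(Z_a-\zeta)+\operatorname*{median}_{\ell\le t}\ \sum_{j=1}^J\frac1{N_j}\sum_{i=1}^{N_j}\big[F(Z_{\ell ji}-\zeta)-F(Z'_{\ell ji}-\zeta)\big].$$
Source $u$ wins if $T$ is closer to $\bar F(u)$ than to $\bar F(v)$. Otherwise $v$ wins.
5. Score each source by its largest centered $W$-distance to a source that beats it, or by $0$ if there is none. Return a source with the smallest score.

Since $N_j\le2q8^{-j}$ for $1\le j\le J$, the trial uses at most $2mk+2mk\sum_{j\ge1}2^{-j}\le n$ units. The allocation depends on the sources only through their number.

## 6 Conclusion

In the Gaussian linear model, and once the budget covers a few batches per treatment, the error of label-invariant source selection grows as the square root of the number of treatments, up to a factor of at most $\log m$. Attaining this rate requires unequal group sizes, but no factorial search.

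These results concern the choice of a source. They do not cover recovery of the relabeling or later fine-tuning, and the constants have not been optimized. Two questions remain open. The first is whether adaptive designs can remove the factor $D$. The second is the exact logarithmic factor for batch designs when $d$ is large and $\log K=m^{1-o(1)}$.

# Appendix

## A Proofs of Theorems

Each lower bound uses a random instance. Averaging then gives a fixed instance with the stated failure probability.

In A.1 and A.2, the sources are indexed by $\{0,1\}^t$, with duplicates added if $2^t<K$. We use the following observation. If an estimate of $\omega\in\{0,1\}^t$ has Hamming error $h$, then
$$\mathbb Eh\ge0.4t\quad\Longrightarrow\quad\mathbb P(h\ge t/5)\ge1/4,\tag{4}$$
because $\mathbb Eh\le t/5+(4t/5)\,\mathbb P(h\ge t/5)$.

### A.1 Proof of Theorem 4.1

We use only the constant feature. Each head is then a real number, and the covariates carry no information.

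**Construction.** Set
$$t=\min\{\lfloor\log_2K\rfloor,\lfloor m/2\rfloor\},\qquad r=\big\lfloor\sqrt{m/(2t)}\big\rfloor,\qquad b=r^2 .$$
Then $t\ge c\log K$ and $m/(8t)\le b\le m/(2t)$. Let $\alpha=1/400$, $\eta=\alpha/320$ and $g^2=\eta^3\sigma^2m/n$.

Form $t$ disjoint blocks of $b$ treatments. In block $j$, source $\omega$ gives the value $(2j+1)g$ to $(b+(2\omega_j-1)r)/2$ treatments and the value $2jg$ to the others. These counts are integers because $r^2\pm r$ is even. Treatments outside the blocks have value $0$. Draw $\omega$ uniformly, and obtain the target by shuffling source $\omega$ uniformly and independently within each block.

Suppose that two sources differ in $h$ blocks. In each such block, one value has $r$ more copies in the first source than in the second. Every matching therefore moves at least $hr$ entries by at least $g$. The averages differ by at most $hrg/m$, and $hr\le m/2$. By (1), a selection with Hamming error $h$ satisfies
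$$\mathcal E(\hat s)\ge hrg^2/m.\tag{5}$$

**Reduction to exact queries.** Let $k=\lfloor n/(\eta m)\rfloor$. A treatment in a block has two possible values. The corresponding laws of its first $k$ outcomes have total variation distance at most $\sqrt k\,g/(2\sigma)\le\eta$. They can therefore be written as $(1-\eta)P+\eta P_0$ and $(1-\eta)P+\eta P_1$, for some probability measures $P,P_0,P_1$.

Flag each treatment independently with probability $\eta$. Generate the first $k$ outcomes of an unflagged treatment from $P$. Query the true value of a treatment only if it is flagged or is used more than $k$ times. This simulates the trial exactly. If $Q_j$ is the number of treatments queried in block $j$, then
$$\sum_j\mathbb EQ_j\le\eta m+\frac n{k+1}\le2\eta m,\qquad\text{so}\qquad\sum_j\mathbb P(Q_j>\alpha b)\le\frac{2\eta m}{\alpha b}\le\frac t{20}.$$

**Information in one block.** Whichever treatments are queried, the successive answers in block $j$ are draws without replacement from that block. Consider the first $\lfloor\alpha b\rfloor$ answers. If $b<400$, there are none.

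Otherwise $r\le b/20$. Given any past answers, the probabilities of the higher value under $\omega_j=0$ and $\omega_j=1$ lie in $[1/4,3/4]$ and differ by at most $1.01r/b$. Each answer thus contributes at most $(16/3)(1.01r/b)^2\le6/b$ to the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of these answers have total variation distance at most $\sqrt{3\alpha}<0.1$.

The other blocks are independent of block $j$ and of $\omega_j$. Hence a simulation that is stopped before it exceeds $\alpha b$ queries in block $j$ misidentifies $\omega_j$ with probability at least $0.45$. For the original rule, it follows that
$$\mathbb Eh\ge\sum_j\big(0.45-\mathbb P(Q_j>\alpha b)\big)\ge0.4t .$$
By (4) and (5), with probability at least $1/4$,
$$\mathcal E(\hat s)\ge\frac{trg^2}{5m}\ge c\,\frac{\sigma^2\sqrt{mt}}n.\qquad\square$$

### A.2 Proof of Theorem 4.2

Let $\phi_x$ be the density of $N(x,I)$. For a finite set $U$, let $f_U$ be the average of $\phi_x$ over $x\in U$.

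**Lemma A.1.** There are universal constants $c_1,C_1>0$ with the following property. For every integer $p\ge1$, there are sets $U,V\subset\mathbb R^p$, each of size $N=2^{p+6}$, such that
$$c_1p\le|x-y|^2\le C_1p\quad(x\in U,\ y\in V),\qquad\int\min(f_U,f_V)\ge\frac12 .$$

*Proof.* Draw all points independently from $N(0,I_p)$. Then $f=\mathbb Ef_U$ is the density of $N(0,2I_p)$, and a Gaussian integral gives $\int\mathbb E\phi_x^2/f=2^p$. By Cauchy–Schwarz,
$$\mathbb E\int|f_U-f|\le\Big(\int\frac{\operatorname{Var}f_U}{f}\Big)^{1/2}\le\sqrt{2^p/N}=\frac18 .$$
The same holds for $V$. By Markov's inequality, the overlap condition fails with probability at most $1/4$.

For each pair, $|x-y|^2/2$ has the $\chi^2_p$ law. Its lower tail at $zp$ for $z<1$, and its upper tail at $zp$ for $z>1$, are at most $(ze^{1-z})^{p/2}$. There are $N^2\le2^{14p}$ pairs. For suitable $c_1$ and $C_1$, the distance condition therefore also fails with probability at most $1/4$. $\square$

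Let $t=\lfloor\log_2K\rfloor$ and $b=m/(2t)$. If $b$ is below a large universal constant, Theorem 4.1 gives the result, so assume otherwise. Rescale so that $\sigma^2m/(4n)=1$. Take $U,V$ from Lemma A.1 with $p=\min\{d,\lfloor(\log b)/10\rfloor\}$, and embed them in $\mathbb R^d$. Since $b$ is large, $p\ge1$ and $N^2\le\sqrt b/40$.

**Construction.** For $x\in U$ and $y\in V$, define
$$g_{xy}=\frac{\phi_x\phi_y}{N^2\max(f_U,f_V)},\qquad w_{xy}=\int g_{xy},\qquad r_{xy}=\big\lfloor\sqrt b\,w_{xy}/10\big\rfloor .$$
We have $\sum w_{xy}=\int\min(f_U,f_V)\in[1/2,1]$. Thus $R=\sum r_{xy}$ lies in $[\sqrt b/40,\sqrt b/10]$.

Take $t$ translates $(U\cup V)+z_j$, called blocks, at mutual distance at least $\sqrt{c_1p}$. Define the signed counting measures
$$\Gamma_j=\sum_{x,y}r_{xy}\,(\delta_{y+z_j}-\delta_{x+z_j}).$$
Build a list of $m$ points as follows. The first $2tR\le m/10$ entries are deterministic, with counting measure $\sum_j|\Gamma_j|$. The other entries are independent and uniform on the union of the blocks. Let $\nu$ be the counting measure of the whole list. The target is a uniformly random permutation of this list.

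Independently draw $\omega$ uniformly from $\{0,1\}^t$, and put $\nu_0=\nu-\sum_j\omega_j\Gamma_j$. Source $\omega'$ lists the points of $\nu_0+\sum_j\omega'_j\Gamma_j$ in a fixed order. Each of these measures has mass $m$, and the deterministic entries ensure that it is nonnegative. The sources are a function of $\nu_0$, and source $\omega$ is a relabeling of the target.

Suppose that $\omega'$ differs from $\omega$ in $h$ places. In each corresponding block, the target has $R$ more points than source $\omega'$ in either $U+z_j$ or $V+z_j$. Their squared matching distance is therefore at least $c_1p\,hR/m$. The squared difference of their averages is at most $C_1p\,(hR/m)^2$, and $hR/m\le1/(20\sqrt b)$. For large $b$, equation (1) gives
$$\mathcal E(\omega')\ge c_1p\,hR/m.\tag{6}$$

**Removing the design.** Fewer than $m/4$ treatments receive more than $4n/m$ units. Enlarge this set of treatments to size $\lfloor m/4\rfloor$, and let $H$ be the corresponding set of positions in the list. The allocation is independent of the random permutation. Hence $H$ is uniform and independent of the list, $\omega$ and the design.

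Give the statistician the sources, the set $H$, the exact entries in $H$, and every other entry with added $N(0,I_d)$ noise. This suffices to simulate the trial. One draws the design, draws a uniform permutation consistent with $H$, and adds further Gaussian noise to obtain each treatment's sufficient statistic. It is therefore enough to prove the bound in this experiment. At least $m/2$ of the random entries lie outside $H$.

**Reduction to fair coins.** For each random entry outside $H$, reveal its block, and subtract the corresponding translation. Let $z$ be its noisy observation. We supply a further hint.

- If the entry is $x\in U$, announce the pair $(x,y)$ with probability $Ng_{xy}(z)/\phi_x(z)$, for each $y\in V$.
- If the entry is $y\in V$, announce the pair $(x,y)$ with probability $Ng_{xy}(z)/\phi_y(z)$, for each $x\in U$.

In both cases, the probabilities sum to at most $1$. With the remaining probability, reveal the entry.

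Given the block, the joint density of the entry $x$, the observation $z$ and the announcement $(x,y)$ is $g_{xy}(z)/2$. The same holds for the entry $y$. Thus, given all observations and hints, the unrevealed entries are independent fair choices from their announced pairs.

Fix $j$. Reveal also all entries outside block $j$ and all $\omega_i$ with $i\ne j$. Let $\mathcal G$ denote all the information supplied so far, except the sources. It is independent of $\omega_j$.

Let $n_{xy}$ be the number of announcements of $(x,y)$ in block $j$, and let $B_{xy}$ be the number of these entries that equal $y$. Given $\mathcal G$, the $B_{xy}$ are independent $\mathrm{Bin}(n_{xy},1/2)$ variables, independent of $\omega_j$. The measure $\nu_0$, and hence the sources, can be computed from $\mathcal G$ and the vector
$$(B_{xy}-\omega_jr_{xy})_{x,y}.\tag{7}$$

**Shifting binomials.** Write $\mathsf H^2(P,P')=\sum_i(\sqrt{P_i}-\sqrt{P'_i})^2$. Let $P$ and $Q$ be the mass functions of $\mathrm{Bin}(l,1/2)$ and $\mathrm{Bin}(l+1,1/2)$. Then $P_i+P_{i-1}=2Q_i$ and $P_i-P_{i-1}=2Q_i(l+1-2i)/(l+1)$. A unit shift of $P$ therefore has
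$$\mathsf H^2\le\sum_{i=0}^{l+1}\frac{(P_i-P_{i-1})^2}{P_i+P_{i-1}}=\frac2{l+1}.$$
By the triangle inequality, a shift by $r$ has $\mathsf H^2\le2r^2/(l+1)$.

Given $H$, the variable $n_{xy}$ is binomial with mean at least $bw_{xy}$, so $\mathbb E[1/(n_{xy}+1)]\le1/(bw_{xy})$. Since $\mathsf H^2$ is subadditive over products, the conditional laws of (7) for $\omega_j=0$ and $\omega_j=1$ satisfy
$$\mathbb E\mathsf H^2\le\sum_{x,y}\frac{2r_{xy}^2}{bw_{xy}}\le\frac2{100}\sum_{x,y}w_{xy}\le0.02 .$$
Total variation is at most $\mathsf H$. Every estimate of $\omega_j$ thus errs with probability at least $(1-\sqrt{0.02})/2>0.4$.

By (4) and (6), the loss is at least $cp\sqrt{t/m}$ with probability at least $1/4$. Undoing the scaling multiplies this by $\sigma^2m/(4n)$. Finally, $p\ge c\min\{d,\log(2m/\log_2K)\}$. $\square$

### A.3 Proof of Lemma 5.1

By definition, $F(u_l)\le\varphi_l$. By (2),
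$$F(v_l)\ge\min_i\{\varphi_i+|v_l-u_i|^2\}\ge\varphi_l+|u_l-v_l|^2 .$$
Averaging over $l$ proves the first claim.

Let $i$ attain the minimum defining $F(z)$, and put $x=\|z-u_i\|$. For every $l$, minimality and (2) give
$$2x^2\le2\|z-u_l\|^2+\|u_i-v_l\|^2\le2\|z-u_l\|^2+\tfrac32x^2+3\|z-v_l\|^2 .$$
Hence $x\le\sqrt6\,\lambda(z)$. With $h=\|z'-z\|$, we obtain
$$F(z')-F(z)\le2(x+h)^2-2x^2\le10\lambda(z)h+2h^2 .$$
Exchanging $z$ and $z'$, and using $\lambda(z')\le\lambda(z)+2h$, proves (3). $\square$

### A.4 Proof of Theorem 4.3

We use Hoeffding's and Bernstein's inequalities in the following form [Vershynin, 2018, Theorems 2.6.2 and 2.8.1]. For independent $X_1,\dots,X_m$, each of the bounds
$$\Big|\sum_a(X_a-\mathbb EX_a)\Big|\le C\Big(t\sum_a\|X_a\|_{\psi_2}^2\Big)^{1/2},\qquad\Big|\sum_a(X_a-\mathbb EX_a)\Big|\le C(\sqrt{mt}+t)\max_a\|X_a\|_{\psi_1}\tag{8}$$
holds with probability at least $1-2e^{-t}$. Here $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms.

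Put
$$\gamma^2=\frac{\sigma^2D}{k},\qquad\rho^2=\frac{\gamma^2}{\sqrt q}\le\frac{8\sigma^2D\sqrt{mt}}n ,$$
and recall that $q\ge1/4$. Let $s^*$ minimize $\mathcal E$, and let $r^*=W(\theta^\circ,(\beta^{s^*})^\circ)$.

Fix a comparison $(u,v)$ involving $w=(\beta^{s^*})^\circ$, and suppose that
$$\Delta>100r^*+C_2\rho,\tag{9}$$
where $C_2$ is a large universal constant. We show that $w$ wins with probability at least $1-6e^{-t}$.

**Size of the noise.** For $\xi\sim N(0,I_d)$, the variable $\|\xi\|$ is at most $|\xi|$. It is also a maximum of at most $4m^2$ standard Gaussian variables. Thus $\mathbb E\|\xi\|\le C\sqrt D$. Since it is a $1$-Lipschitz function of $\xi$, Gaussian concentration shows that its $\psi_2$ norm is at most $C\sqrt D$. The seminorm of the error in a measurement of order $j$ therefore has $\psi_2$ norm at most $C\gamma2^{-j}$.

**Centering.** We have $\zeta-\bar\theta\sim N(0,\sigma^2I_d/(km))$. With probability at least $1-e^{-t}$,
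$$\|\zeta-\bar\theta\|\le C\gamma\sqrt{t/m}\le C\rho .$$
Condition on such a $\zeta$, and let $\vartheta_a=\theta_a-\zeta$. By (9), some permutation $\pi$ satisfies
$$\Big(\frac1m\sum_a\|\vartheta_a-w_{\pi(a)}\|^2\Big)^{1/2}\le r^*+C\rho\le\frac\Delta{100}.$$
Also $\lambda(w_l)\le|u_l-v_l|$, and $\lambda$ is $2$-Lipschitz in the seminorm. By (3) and Cauchy–Schwarz,
$$|\bar F(\vartheta)-\bar F(w)|\le0.11\Delta^2,\qquad\frac1m\sum_a\lambda(\vartheta_a)^2\le4\Delta^2.\tag{10}$$

**Bias.** Let $A$ be a uniform treatment, let $Z$ be a measurement of order $j$ of it, and put $\mu_j=\mathbb EF(Z-\zeta)$. By (3) and (10),
$$\mathbb E\big[F(Z-\zeta)-F(\vartheta_A)\big]^2\le C\big(\Delta^2\gamma^24^{-j}+\gamma^416^{-j}\big).\tag{11}$$
Since $8^{J+1}>q$, we have $\gamma^24^{-J}\le4\gamma^2q^{-2/3}\le C\rho^2$. Hence
$$|\mu_J-\bar F(\vartheta)|\le C(\Delta\rho+\rho^2).\tag{12}$$

**The first term of $T$.** Let $e_a=\|Z_a-\theta_a\|$. By (3), we can split $F(Z_a-\zeta)-F(\vartheta_a)$ into two functions of $Z_a$, bounded in absolute value by $10\lambda(\vartheta_a)e_a$ and $22e_a^2$. The first has $\psi_2$ norm at most $C\lambda(\vartheta_a)\gamma$. The second has $\psi_1$ norm at most $C\gamma^2$. By (8) and (10), with probability at least $1-4e^{-t}$,
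$$\Big|\frac1m\sum_aF(Z_a-\zeta)-\mu_0\Big|\le C\,\frac{\Delta\gamma+\gamma^2}{\sqrt q}\le C(\Delta\rho+\rho^2).\tag{13}$$

**The correction.** Let $G_1,\dots,G_t$ be the independent sums inside the median. Each $Z'_{\ell ji}$ has the law of a measurement of order $j-1$, so the expectations telescope to $\mathbb EG_\ell=\mu_J-\mu_0$. The two estimates in each difference concern the same treatment. Applying (11) to both gives
$$\operatorname{Var}G_\ell\le\frac Cq\sum_{j=1}^J\big(\Delta^2\gamma^22^j+\gamma^42^{-j}\big)\le C\Big(\frac{\Delta^2\gamma^2}{q^{2/3}}+\frac{\gamma^4}q\Big)\le C(\Delta\rho+\rho^2)^2 .$$
By Chebyshev's inequality, each $G_\ell$ is within $C(\Delta\rho+\rho^2)$ of its mean with probability at least $0.99$. The median violates this bound with probability at most $2^t(0.01)^{t/2}\le e^{-t}$.

Together with (12) and (13), this gives
$$|T-\bar F(\vartheta)|\le C(\Delta\rho+\rho^2)\le\Delta^2/4$$
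when $C_2$ is large enough. By (10), $|T-\bar F(w)|<\Delta^2/2$. Lemma 5.1 now shows that $w$ wins. The total failure probability is at most $6e^{-t}$.

**The tournament.** With probability at least $1-6Ke^{-t}\ge1-\delta$, source $s^*$ wins every comparison satisfying (9). Its score is then at most $100r^*+C_2\rho$. Any source farther than this from $s^*$ loses to $s^*$ and has a larger score. Therefore
$$W\big(\theta^\circ,(\beta^{\hat s})^\circ\big)\le101r^*+C_2\rho .$$
Squaring and applying (1) proves the bound.

The algorithm solves at most $K^2$ assignment problems. For each, it evaluates $F$ at $O(n)$ points, using $O(m^3d)$ operations per point. $\square$

### A.5 Proof of Proposition 4.5

We use only the constant feature, and rescale so that $\sigma^2m/(\kappa n)=1$. The trial can then be simulated from one $N(\theta_a,1)$ observation of each treatment.

Let $N=8\lceil(\log m)/2\rceil\le m$ and $R=1/e$. Consider the two lists
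$$U=\big(R\cos(2\pi i/N)\big)_{i=1}^N,\qquad V=\big(R\cos((2i+1)\pi/N)\big)_{i=1}^N .$$
The first source consists of $\lfloor m/N\rfloor$ copies of $U$, and the second of as many copies of $V$. All remaining entries equal $R$. Choose one source uniformly, and obtain the target by shuffling each copy independently.

A trigonometric polynomial of degree less than $N$ has the same average on every set of $N$ equally spaced angles. Thus $U$ and $V$ have the same power sums of degree less than $N$. Let $\mathbf U$ and $\mathbf V$ be their random orderings. The mixed moments of these vectors are symmetric polynomials in the entries, so they also agree in degree less than $N$.

Let $L_U$ and $L_V$ be the likelihood ratios, relative to $N(0,I_N)$, of the observations from one copy. Since $|\mathbf U|^2,|\mathbf V|^2\le NR^2$,
$$\|L_U-L_V\|_{L^2}^2=\sum_{j\ge0}\frac{|\mathbb E\mathbf U^{\otimes j}-\mathbb E\mathbf V^{\otimes j}|^2}{j!}\le4\sum_{j\ge N}\frac{(NR^2)^j}{j!}\le4R^{2N}e^N=4e^{-N}.$$
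The total variation distance for all copies together is therefore at most $me^{-N/2}\le1/m$. Every rule chooses the wrong source with probability greater than $1/4$.

The two sources have the same average. At least $m/4$ entries of the first are of the form $R\cos x$, where $x\in[\pi/4,3\pi/4]$ is an even multiple of $\pi/N$. Every entry of the second is $R\cos y$ for some $y\in[0,\pi]$ with $|x-y|\ge\pi/N$. For such a pair,
$$R|\cos x-\cos y|\ge2R\sin\frac\pi8\,\sin\frac\pi{2N}\ge\frac R{2N}.$$
By (1), the wrong source has loss at least $c/N^2$. Undoing the scaling proves the proposition. $\square$
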